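# On the Hardest Convex Classes for Sequential Probability Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which convex class of a given dimension $d$ has the largest minimax regret under logarithmic loss with adversarial side information. We show that, at every horizon and for every alphabet, no such class exceeds the regret of a die with $d+1$ faces by more than one bit per dimension. As the horizon grows, this allowance can be replaced by $o(1)$, uniformly over classes. If the alphabet has $k+1$ letters and $k$ divides $d$, the asymptotically hardest class consists of $d/k$ independent dice. Among linear classes on unit balls of $d$-dimensional normed spaces, the cube is asymptotically the hardest and the Euclidean ball the easiest, and both are unique up to linear maps. The proofs identify the square-root geometry of a convex class with a metric from pluripotential theory, whose volume is the same for all convex bodies.

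## 1 Introduction

In sequential probability assignment, a forecaster sees a context $x_t\in\mathcal X$, announces a distribution $\hat p_t$ on a finite alphabet $\mathcal Y$, and pays $-\log \hat p_t(y_t)$ when the outcome $y_t$ arrives. For a class $\mathcal Q$ of conditional distributions, the minimax regret is

$$
\mathcal R_n(\mathcal Q)=\Big\{\sup_{x_t}\inf_{\hat p_t}\sup_{y_t}\Big\}_{t=1}^n\ \sup_{q\in\mathcal Q}\sum_{t=1}^n\log\frac{q(y_t\mid x_t)}{\hat p_t(y_t)}.
$$

We call $\mathcal Q=\{q_w:w\in K\}$ a *convex class of dimension $d$* if $K\subset\mathbb R^d$ is a convex body and $w\mapsto q_w$ is affine and injective. A context tree $\mathbf x$ chooses $x_t$ as a function of $y_{1:t-1}$. By the contextual form [LAR24, Theorem 3.2] of Shtarkov's theorem,

$$
\mathcal R_n(\mathcal Q)=\sup_{\mathbf x}\log S_n(\mathbf x),\qquad S_n(\mathbf x)=\sum_{\mathbf y\in\mathcal Y^n}\max_{w\in K}P_{\mathbf y}(w),\tag{1}
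$$

where $P_{\mathbf y}(w)=\prod_t q_w(y_t\mid x_t(y_{1:t-1}))$.

A basic example is the binary class attached to a norm with unit ball $K$ and dual ball $K^\circ$:

$$
\mathcal F_K:\qquad q_w(\pm1\mid x)=\frac{1\pm\langle w,x\rangle}{2},\qquad w\in K,\ x\in K^\circ.\tag{2}
$$

Its Hilbert space version has been a test case for entropy methods since [RS15]. Jia, Polyanskiy and Rakhlin [JPR25] recovered the rate $\tilde O(\sqrt n)$ for it by covering square roots of probabilities. Does the problem become harder or easier when the Euclidean norm is replaced by another? More generally, *which convex class of dimension $d$ is the hardest to predict?*

### 1.1 Towards an Extremal Result

A natural candidate is a die with $d+1$ faces, that is, the multinomial model. Write $M_d(n)$ for its minimax regret. It is classical [XB00] that $M_d(n)=\Lambda_d(n)+o(1)$, where

$$
\Lambda_d(n)=\frac d2\log\frac n{2\pi}+\log J_d,\qquad J_d=\frac{\pi^{(d+1)/2}}{\Gamma\big(\frac{d+1}2\big)}=\frac{(2\pi)^d}{d!\,\omega_d},\tag{3}
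$$

and $\omega_d$ is the volume of the Euclidean unit ball.

If $K$ is a simplex, every outcome is a noisy observation of one throw of the die. This gives $\mathcal R_n(\mathcal Q)\le M_d(n)$, as in the theory of universal portfolios [OC98]. The argument does not extend to other bodies, because a simplex enclosing $K$ may contain parameters that produce negative probabilities. For general $K$, exp-concavity gives the bound $d(1+\log(n+1))$ [HAK07], whose leading term is twice that of (3).

Expansions like (3) are known for regular parametric models [Ris96, TB24]. Their constant term is the logarithm of a Jeffreys integral, which has to be evaluated model by model. Our question requires a sharp bound on all such integrals at once, when the adversary may adapt the contexts to the parameter.

Our starting point is the square-root distance of [JPR25]. On the class (2) it is, up to normalization, the Dubiner metric of approximation theory [DP22]. We show that its infinitesimal Hellinger version, maximized over all experiments on $K$, is exactly the Baran metric of $K$. A theorem of Burns, Levenberg, Ma'u and Révész [BLMR10] then shows that all convex bodies have the same total volume in this metric.

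### 1.2 Summary of Main Results

**A comparison at every horizon.** Every convex class of dimension $d$ satisfies $\mathcal R_n(\mathcal Q)\le M_d(n)+d\log2$ for all $n$. Its square-root entropy at scale $\alpha$ is at most $d\log(46/\alpha)$. Neither bound depends on the alphabet or the contexts.

**The hardest class for a given alphabet.** With $k=\min\{|\mathcal Y|-1,d\}$,

$$
\mathcal R_n(\mathcal Q)\le\frac dk\,\Lambda_k\Big(\frac{nk}d\Big)+o(1),
$$

uniformly in $\mathcal Q$. Independent dice attain this bound when $k$ divides $d$. This covers binary alphabets and unrestricted alphabets in every dimension.

**The easiest and hardest norms.** For every norm on $\mathbb R^d$,

$$
\Lambda_d(n/d)-o(1)\le\mathcal R_n(\mathcal F_K)\le d\,\Lambda_1(n/d)+o(1).
$$

Only ellipsoids attain the left side, and only parallelotopes attain the right side.

### 1.3 Notation

Logarithms are natural, $B$ is the Euclidean unit ball, and $|v|$ is the Euclidean norm. A *measurement* on $K$ is a finite tuple $a=(a_y)$ of affine functions that are nonnegative on $K$ and sum to one. For $w\in\operatorname{int}K$, its Fisher information is

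$$
I_a(w)=\sum_y\frac{\nabla a_y\nabla a_y^{\top}}{a_y(w)}.
$$

Identically zero components $a_y$, and paths with $P_{\mathbf y}\equiv0$, are omitted throughout. Each context $x$ defines a measurement. Its information $I_x(w)$ has rank at most $|\mathcal Y|-1$, since the gradients sum to zero.

### 1.4 Organization

Section 2 states the finite-horizon bounds and Section 3 the extremal results. Section 4 sketches the arguments. Complete proofs are in the appendices.

## 2 Upper Bounds at Every Horizon

**Theorem 1.** *For all $n,d\ge1$ and every convex class $\mathcal Q$ of dimension $d$,*

$$
\mathcal R_n(\mathcal Q)\le\sum_{j=1}^{2n}\log\Big(1+\frac d{2j-1}\Big)\le M_d(n)+d\log2.
$$

The middle expression is the worst-case regret of the Krichevsky–Trofimov forecaster [KT81] for $2n$ throws of a die with $d+1$ faces. The proof is in Appendix A.

The next result gives an analogue of that forecaster for every convex body. It also bounds the sequential square-root entropy $\mathcal H_{\rm sq}$ of [JPR25].

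**Proposition 1.** *Every convex body $K\subset\mathbb R^d$ carries a probability measure $\mu_K$ such that the following hold for every convex class parametrized by $K$.*

1. *The Bayes mixture with prior $\mu_K$ has regret at most $\frac d2\log\frac nd+4d$ for all $n\ge d$.*
2. *For $0<\alpha\le1$, the class has an $\alpha$-cover of size at most $(46/\alpha)^d$ in the distance $\sup_{x,y}|\sqrt{q(y\mid x)}-\sqrt{q'(y\mid x)}|$. In particular, $\mathcal H_{\rm sq}(\mathcal Q,\alpha,n,\mathbf x)\le d\log(46/\alpha)$ for every tree $\mathbf x$.*

The prior is defined in (7), and the proposition is proved in Appendix B.

### 2.1 Comparison with Previous Results

Theorem 1 halves the coefficient of $\log n$ given by exp-concavity, and it extends the comparison of [OC98] from simplices to all bodies at a cost of $d$ bits. Inserting Proposition 1 into the chaining bound of [JPR25] gives $\tilde O(d)$ for binary classes, which does not identify the leading coefficient.

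Dai and Prymak [DP22] cover any convex body by $C_d\alpha^{-d}$ Dubiner balls of radius $\alpha$, with $C_d$ depending on $d$. Proposition 1 gives the explicit constant $46^d$ for the square-root distance, with arbitrary alphabets.

## 3 Extremal Classes

### 3.1 Upper Bound for a Given Alphabet

**Theorem 2.** *For every $d$ there is a sequence $\varepsilon_n\to0$ with the following property. If $\mathcal Q$ is a convex class of dimension $d$ and $k=\min\{|\mathcal Y|-1,d\}$, then*

$$
\mathcal R_n(\mathcal Q)\le\frac dk\,\Lambda_k\Big(\frac{nk}d\Big)+\varepsilon_n.
$$

*If $k$ divides $d$, equality holds up to $o(1)$ for the class of $d/k$ independent dice with $k+1$ faces, in which the context selects the die to be thrown.*

Since $\varepsilon_n$ does not depend on the class, we may maximize over classes separately at each horizon.

**Corollary 1.** *With suprema over convex classes of dimension $d$,*

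$$
\sup_{\mathcal Q}\mathcal R_n(\mathcal Q)=M_d(n)+o(1),\qquad
\sup_{\mathcal Q:\,|\mathcal Y|=2}\mathcal R_n(\mathcal Q)=\frac d2\log\frac{\pi n}{2d}+o(1).
$$

We do not know whether $\mathcal R_n(\mathcal Q)\le M_d(n)$ holds exactly at every horizon. We also do not determine the sharp constant when $k$ does not divide $d$.

### 3.2 Unit Balls of Normed Spaces

**Theorem 3.** *For every origin-symmetric convex body $K\subset\mathbb R^d$, the limit*

$$
c(K)=\lim_{n\to\infty}\Big(\mathcal R_n(\mathcal F_K)-\frac d2\log\frac n{2\pi d}\Big)
$$

*exists and satisfies*

$$
\log J_d\le c(K)\le d\log\pi.
$$

*Equality holds on the left if and only if $K$ is an ellipsoid, and on the right if and only if $K$ is a parallelotope.*

Thus, in each finite dimension, the Hilbert ball is asymptotically the easiest class of the form (2). It costs as much as $n/d$ throws of one die with $d+1$ faces. The gap between the two extremes is $\frac d2\log d-O(d)$. Theorems 2 and 3 are proved in Appendix D.

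## 4 Proof Sketch

**Complex parameters.** The likelihoods are polynomials, so they extend to $z\in\mathbb C^d$. There, $\sum_{\mathbf y}|P_{\mathbf y}(z)|\le\cosh^nV(z)$ for a plurisubharmonic function $V$ determined by $K$. A Cauchy formula bounds each maximum likelihood by an integral of $|P_{\mathbf y}|$ against one common measure. The distribution of $V$ under this measure obeys a bound that does not involve $K$, which gives Theorem 1.

**A universal volume.** At each interior point $w$, the Fisher ellipsoids $I_a(w)^{1/2}B$ of all measurements have a closed convex hull $L_w$. Duality identifies $L_w$ with the dual unit ball of the Baran metric. Hence $\int_K\operatorname{vol}(L_w)\,dw=(2\pi)^d/d!$ for every $K$.

**Laplace approximation.** The constant term of the regret is governed by the largest Fisher determinant that a mixture of contexts can produce at each $w$. A small-ball estimate for $\mu_K$ shows that the boundary of $K$ is negligible, uniformly over classes.

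**Volume ratios.** It remains to compare that determinant with $\operatorname{vol}(L_w)$ pointwise. The upper bound is a reverse Brascamp–Lieb inequality for matrices of rank at most $k$. The lower bound for norms follows from John's theorem.

## References

- [Bar88] M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.*, 1988.
- [Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- [BC94] S. Braunstein and C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.*, 1994.
- [BLMR10] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész. Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. AMS*, 2010.
- [Bor00] C. Borell. Diffusion equations and geometric inequalities. *Potential Anal.*, 2000.
- [Dem12] J.-P. Demailly. *Complex Analytic and Differential Geometry*, 2012.
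- [DP22] F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111.
- [HAK07] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
- [JPR25] Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. *COLT*, 2025.
- [Kli91] M. Klimek. *Pluripotential Theory*. Oxford, 1991.
- [KT81] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
- [Kup08] G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *GAFA*, 2008.
- [LAR24] Z. Liu, I. Attias and D. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.
- [Leh13] J. Lehec. Short probabilistic proof of the Brascamp–Lieb and Barthe theorems. arXiv:1302.2066.
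- [LYZ04] E. Lutwak, D. Yang and G. Zhang. Volume inequalities for subspaces of $L_p$. *J. Differential Geom.*, 2004.
- [OC98] E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, 1998.
- [Ran86] R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.
- [Ris96] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 1996.
- [RS15] A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340.
- [TB24] J. Takeuchi and A. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.
- [XB00] Q. Xie and A. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inf. Theory*, 2000.

## Appendix A: Proof of Theorem 1

### A.1 A Mean Inequality for Polynomials

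Set $\mathrm d^c=(\partial-\bar\partial)/(2\pi i)$, and abbreviate plurisubharmonic to psh. We use three standard facts.

- **(P1)** On $\{\zeta\in\mathbb C^m:\sum_y\zeta_y=1\}$, the function $\operatorname{arccosh}\sum_y|\zeta_y|$ is psh. It is the extremal function of the real simplex [Bar88; Kli91, §5.4].
- **(P2)** Let $V$ be continuous and psh on $\mathbb C^d$, with $V=\log(1+|z|)+O(1)$. Then $(\mathrm{dd}^cV)^d$ is a probability measure [Kli91, §5.6]. For convex nondecreasing $\chi\in C^1$, we have [Dem12, III.5]
$$\int_{\{V<r\}}(\mathrm{dd}^c\chi(V))^d=\chi'(r)^d\int_{\{V<r\}}(\mathrm{dd}^cV)^d.$$
- **(P3)** If continuous psh functions converge locally uniformly, their measures $(\mathrm{dd}^c\,\cdot\,)^d$ converge weakly [Dem12, III.3].

For a complex norm $\Phi$ on $\mathbb C^{d+1}$, the function $\log\Phi$ is psh, and $(\mathrm{dd}^c\log\Phi)^d$ defines a positive measure $\nu_\Phi$ on projective space $\mathbb P^d$. The following lemma is a direct consequence of Leray's integral formula.

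**Lemma 1.** *For every homogeneous polynomial $R$ of degree $N$ on $\mathbb C^{d+1}$,*

$$
\sup_{W\ne0}\frac{|R(W)|}{\Phi(W)^N}\le\binom{N+d}d\int_{\mathbb P^d}\frac{|R|}{\Phi^N}\,d\nu_\Phi.
$$

*Proof.* Every norm is a locally uniform limit of norms that are smooth away from zero. By (P3), we may assume that $\Phi$ is one of these.

Put $Z^*(W)=2\sum_j(\partial\Phi/\partial Z_j)(Z)\,W_j$. This is the norming functional at $Z$, so $Z^*(Z)=\Phi(Z)$ and $|Z^*(W)|\le\Phi(W)$. The Cauchy–Fantappiè–Leray formula for the convex domain $\{\Phi<1\}$ [Ran86, IV.3] states that, for small $s$,

$$
R(sW)=\int_{\{\Phi=1\}}\frac{R(Z)}{(1-sZ^*(W))^{d+1}}\,d\sigma(Z),\qquad \sigma=\mathrm d^c\log\Phi\wedge(\mathrm{dd}^c\log\Phi)^d.
$$

Comparing coefficients of $s^N$ gives $R(W)=\binom{N+d}d\int R(Z)\,Z^*(W)^N\,d\sigma$.

On each circle $\{e^{i\theta}Z\}$, the form $\mathrm d^c\log\Phi$ restricts to $d\theta/2\pi$. Hence $\sigma$ is positive and projects to $\nu_\Phi$. Taking absolute values proves the lemma. ∎

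### A.2 Bounding the Shtarkov Sum

Regard an affine function of $z$ as a complex linear form in $Z=(Z_0,\dots,Z_d)$, evaluated at $Z=(1,z)$. Define

$$
\|Z\|=\sup_a\sum_y|a_y(Z)|,\qquad \kappa(z)=\|(1,z)\|,\qquad V=\operatorname{arccosh}\kappa,
$$

where the supremum runs over all measurements on $K$.

We have $\kappa\ge1$ everywhere and $\kappa=1$ on $K$. The vectors $(1,w)$, $w\in K$, span $\mathbb C^{d+1}$, so $\|\cdot\|$ is finite. The components of measurements span all affine functions, so $\|\cdot\|$ is a norm. Thus $V$ is continuous and $V=\log(1+|z|)+O(1)$. By (P1), $V$ is a supremum of psh functions. Being continuous, it is psh.

Take $\Phi(Z)=|Z_0|+\|Z\|$. Then $\log\Phi(1,z)=\chi(V(z))$ with $\chi(r)=\log(1+\cosh r)$, which we extend as a constant to $r<0$. Since $\chi'(r)=\tanh(r/2)$ for $r\geq0$, (P2) shows that $T=\tanh(V/2)$ satisfies

$$
\nu_\Phi\{z\in\mathbb C^d:T(z)<t\}\le t^d,\qquad 0<t<1.\tag{4}
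$$

Fix a tree. For each path $\mathbf y$, apply Lemma 1 to $Z_0^{3n}$ times the product of the $n$ linear factors of $P_{\mathbf y}$. This polynomial has degree $4n$ and vanishes on $\{Z_0=0\}$. Also $\Phi(1,w)=2$ for $w\in K$. Therefore

$$
\max_KP_{\mathbf y}\le\binom{4n+d}d\int_{\mathbb C^d}|P_{\mathbf y}(z)|\Big(\frac2{1+\kappa(z)}\Big)^{4n}d\nu_\Phi(z).
$$

Summing out $y_n,y_{n-1},\dots,y_1$ in turn gives $\sum_{\mathbf y}|P_{\mathbf y}(z)|\le\kappa(z)^n$. Moreover, $4\kappa\le(1+\kappa)^2$ and $2/(1+\kappa)=1-T^2$. The function $(1-t^2)^{2n}$ decreases to zero on $[0,1]$, so (4) yields

$$
S_n(\mathbf x)\le\binom{4n+d}d\int_{\mathbb C^d}(1-T^2)^{2n}d\nu_\Phi\le\binom{4n+d}d\int_0^1(1-t^2)^{2n}\,d\cdot t^{d-1}\,dt.
$$

The binomial coefficient equals $\prod_{i=1}^{4n}\frac{i+d}i$, and the last integral equals $\prod_{j=1}^{2n}\frac{2j}{2j+d}$. Hence

$$
S_n(\mathbf x)\le G(2n),\qquad G(n):=\prod_{j=1}^n\Big(1+\frac d{2j-1}\Big)=\frac{(\frac{d+1}2)_n}{(\frac12)_n},
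$$

where $(s)_n$ is the rising factorial. By (1), this is the first inequality of Theorem 1.

### A.3 Comparison with the Multinomial

Let $r_j=j^je^{-j}/(\frac12)_j$, with $r_0=1$. By concavity,

$$
\log\frac{r_{j+1}}{r_j}=\int_j^{j+1}\log s\,ds-\log\big(j+\tfrac12\big)\le0.
$$

Stirling's formula gives $r_j\to2^{-1/2}$. Thus $\prod_{i=0}^dr_{j_i}\ge2^{-d/2}r_n$ whenever $j_0+\dots+j_d=n$. Summing over such tuples and using Vandermonde's identity,

$$
e^{M_d(n)}=\frac{n!}{n^n}\sum\prod_i\frac{j_i^{j_i}}{j_i!}\ \ge\ 2^{-d/2}\frac{n!}{(\frac12)_n}\sum\prod_i\frac{(\frac12)_{j_i}}{j_i!}=2^{-d/2}G(n).
$$

Finally, by convexity of $1/s$,

$$
\log\frac{G(2n)}{G(n)}\le\frac d2\sum_{j=n+1}^{2n}\frac1{j-1/2}\le\frac d2\int_n^{2n}\frac{ds}s=\frac d2\log2.
$$

So $G(2n)\le2^de^{M_d(n)}$, which completes the proof. ∎

## Appendix B: The Equilibrium Prior

### B.1 Maximal Fisher Information

For $w\in\operatorname{int}K$, define

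$$
\|v\|_w=\sup_a\sqrt{v^\top I_a(w)v}.
$$

Maximizing over measurements follows the definition of quantum Fisher information in [BC94].

If $w+\tau B\subset K$, then every affine $\ell\ge0$ on $K$ satisfies

$$
|\nabla\ell|\le\ell(w)/\tau.\tag{5}
$$

Thus $\|\cdot\|_w$ is a finite norm. If also $|w'-w|\le\eta\tau$ with $\eta<1$, then for every measurement $a$,

$$
(1+\eta)^{-1}I_a(w)\preceq I_a(w')\preceq(1-\eta)^{-1}I_a(w).\tag{6}
$$

Let $U_w$ be the unit ball of $\|\cdot\|_w$, and let $L_w$ be its polar. The support function of $L_w$ is $\|\cdot\|_w$, so $I_a(w)^{1/2}B\subset L_w$ for every $a$.

**Lemma 2.** *The following are equivalent.*

1. *$\|v\|_w\le1$.*
2. *There is $c\in K$ such that $\langle\nabla\ell,v\rangle^2\le\ell(w)\ell(c)$ for every affine $\ell\ge0$ on $K$.*
3. *For some $c$, the ellipse $\frac{w+c}2+\frac{w-c}2\cos\theta+v\sin\theta$ lies in $K$.*

*Proof.* The minimum of $\ell$ on the ellipse is

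$$
\frac{\ell(w)+\ell(c)}2-\sqrt{\Big(\frac{\ell(w)-\ell(c)}2\Big)^2+\langle\nabla\ell,v\rangle^2}.
$$

This proves that 2 and 3 are equivalent. Under 2, we have $v^\top I_a(w)v\le\sum_ya_y(c)=1$, which gives 1.

Assume 1. For nonzero $\ell\ge0$ on $K$, put $g(\ell)=\langle\nabla\ell,v\rangle^2/\ell(w)$. By compactness, it suffices to find $c\in K$ with $\ell_i(c)\ge g(\ell_i)$ for finitely many given $\ell_i$. By the minimax theorem, it suffices to show that every probability vector $\xi$ satisfies

$$
\sum_i\xi_ig(\ell_i)\le m:=\max_K\sum_i\xi_i\ell_i.
$$

The functions $\xi_i\ell_i/m$, together with one minus their sum, form a measurement $a$. Hence $\sum_i\xi_ig(\ell_i)/m\le v^\top I_a(w)v\le1$. ∎

Theorems 1.1 and 4.1 of [BLMR10] give the following, which Bedford and Taylor had proved for symmetric bodies. The equilibrium measure of $K$, of total mass $(2\pi)^d$, does not charge $\partial K$. Its density at $w$ is $d!$ times the volume of the polar of the set of vectors $v$ satisfying condition 3.

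By Lemma 2, it follows that

$$
\mu_K(dw)=\frac{d!}{(2\pi)^d}\operatorname{vol}(L_w)\,dw\quad\text{is a probability measure on }\operatorname{int}K.\tag{7}
$$

The construction commutes with invertible affine maps.

### B.2 Small Balls and Boundary Layers

Define

$$
\mathsf D(w_0\|w)=\sup_a\mathrm{KL}(a(w_0)\|a(w)),\qquad A_\epsilon(w_0)=\{w\in K:\mathsf D(w_0\|w)\le\epsilon\}.
$$

**Lemma 3.** *For every $w_0\in K$ and $0<\epsilon\le1/2$, we have $\mu_K(A_\epsilon(w_0))\ge(\sqrt\epsilon/23)^d$.*

*Proof.* The set $A_\epsilon=A_\epsilon(w_0)$ is closed and convex. It has positive volume, since it contains $e^{-\epsilon}w_0+(1-e^{-\epsilon})K$. Convexity of $\mathsf D(w_0\|\cdot)$ gives $A_{4\epsilon}-w_0\subset4(A_\epsilon-w_0)$.

Fix $w\in A_\epsilon\cap\operatorname{int}K$ and $v\in U_w$, and take $c$ from Lemma 2. Set

$$
t=\sqrt{3\epsilon/2},\qquad w_\pm=\frac{w\pm tv+t^2c}{1+t^2}.
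$$

For nonzero affine $\ell\ge0$ on $K$, and $s=\pm t\langle\nabla\ell,v\rangle/\ell(w)$, Lemma 2 gives

$$
\ell(w_\pm)\ge\ell(w)\frac{1+s+s^2}{1+t^2}>0.
$$

In particular, $w_\pm\in K$.

Apply this to the components of a measurement $a$. The resulting numbers $s_y$ satisfy $\sum_ya_y(w)s_y=0$ and $\sum_ya_y(w)s_y^2\le t^2$. Since $(1+s+s^2)(1-s+s^2/3)=1+s^2(1-s)^2/3\ge1$, we obtain

$$
\sum_y\frac{a_y(w)^2}{a_y(w_\pm)}\le(1+t^2)\big(1+t^2/3\big)\le e^{2\epsilon}.
$$

Jensen's inequality gives $\mathrm{KL}(p\|q')\le2\,\mathrm{KL}(p\|q)+\log\sum_yq_y^2/q'_y$. Hence $w_\pm\in A_{4\epsilon}$. Subtracting the two points,

$$
\frac{2t}{1+t^2}\,U_w\subset4(A_\epsilon-A_\epsilon).
$$

The Rogers–Shephard inequality gives $\operatorname{vol}(A_\epsilon-A_\epsilon)\le4^d\operatorname{vol}(A_\epsilon)$. Kuperberg's inequality for symmetric bodies [Kup08] gives $\operatorname{vol}(U_w)\operatorname{vol}(L_w)\ge\pi^d/d!$. So the density of $\mu_K$ at $w$ is at least

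$$
\frac1{2^d\operatorname{vol}(U_w)}\ge\Big(\frac t{16(1+t^2)}\Big)^d\frac1{\operatorname{vol}(A_\epsilon)}\ge\frac{(\sqrt\epsilon/23)^d}{\operatorname{vol}(A_\epsilon)}.
$$

Integrating over $A_\epsilon$ proves the lemma. ∎

**Lemma 4.** *Let $P=\prod_{t=1}^n\ell_t\not\equiv0$, where each $\ell_t$ is affine and nonnegative on $K$. If $\hat w$ maximizes $P$ on $K$, then $P\ge e^{-n\epsilon}P(\hat w)$ on $A_\epsilon(\hat w)$.*

*Proof.* First-order optimality of $\log P$ says that the functions $a_t=\ell_t/(n\ell_t(\hat w))$ sum to at most one on $K$. Complete them to a measurement by $a_0=1-\sum_ta_t$. Then $\mathrm{KL}(a(\hat w)\|a(w))=\frac1n\log(P(\hat w)/P(w))$. ∎

**Lemma 5.** *Let $\beta(\tau)=\sup\mu_K(K\setminus(1-\tau)K)$, where the supremum is over convex bodies with $B\subset K\subset dB$. Then $\beta(\tau)\to0$ as $\tau\to0$.*

*Proof.* Take such bodies $K^j$ and numbers $\tau_j\to0$. By Blaschke's selection theorem, we may assume $K^j\to K$. For fixed $\sigma\in(0,1)$ and large $j$,

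$$
(1-\sigma)K\subset(1-\tau_j)K^j\subset K^j\subset(1+\sigma)K.
$$

A smaller body admits more measurements, so its density in (7) is larger. Therefore

$$
\mu_{K^j}\big((1-\tau_j)K^j\big)\ge\mu_{(1+\sigma)K}\big((1-\sigma)K\big)=\mu_K\Big(\frac{1-\sigma}{1+\sigma}K\Big).
$$

The right side tends to one as $\sigma\to0$. ∎

### B.3 Proof of Proposition 1

By Lemmas 3 and 4, the Bayes mixture has regret at most $n\epsilon+d\log(23/\sqrt\epsilon)$ on every sequence. Take $\epsilon=d/(2n)$ and note that $\frac12+\log23+\frac12\log2<4$.

For the cover, the square-root distance between $q_{w_0}$ and $q_w$ is at most $\sqrt{\mathsf D(w_0\|w)}$, because KL dominates squared Hellinger distance. If the experts $q_{w_i}$ are pairwise more than $\alpha$ apart, the sets $A_{\alpha^2/4}(w_i)$ are therefore disjoint. By Lemma 3 there are at most $(46/\alpha)^d$ of them. A maximal such family is an $\alpha$-cover. ∎

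## Appendix C: A Uniform Laplace Approximation

For a convex class $\mathcal Q$, set

$$
\psi(w)=\sup\big\{\sqrt{\det M}:M\in\operatorname{conv}\{I_x(w):x\in\mathcal X\}\big\},\qquad J(\mathcal Q)=\int_{\operatorname{int}K}\psi(w)\,dw.
$$

The function $\psi$ is positive by injectivity and continuous by (6). Every $M$ in the supremum satisfies $M^{1/2}B\subset L_w$, so $J(\mathcal Q)$ is finite by (7).

The next lemma follows the classical Laplace argument [Ris96, TB24]. Appendix B supplies the uniformity over classes.

**Lemma 6.** *There is a sequence $\delta_n\to0$, depending only on $d$, such that every convex class of dimension $d$ satisfies*

$$
(2\pi/n)^{d/2}e^{\mathcal R_n(\mathcal Q)}\le J(\mathcal Q)+\delta_n.
$$

*For each fixed class, the left side converges to $J(\mathcal Q)$.*

*Proof.* Both sides are affine invariant, so by John's theorem we may assume $B\subset K\subset dB$. Write $K_\tau=(1-\tau)K$. Then $K_{\tau+\sigma}+\sigma B\subset K_\tau$.

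Fix a tree, $\tau\in(0,1/4)$ and $\eta\in(0,1)$. For each path, write $P_{\mathbf y}=\prod_t\ell_t$, choose a maximizer $\hat w$, and put

$$
H_{\mathbf y}(w)=-\frac1n\nabla^2\log P_{\mathbf y}(w)=\frac1n\sum_t\frac{\nabla\ell_t\nabla\ell_t^\top}{\ell_t(w)^2}.
$$

By (5), on $K_\tau$ this matrix has norm at most $\tau^{-2}$ and is $2\tau^{-3}$-Lipschitz. In the first two steps, $o(1)$ terms depend only on $n,d,\tau,\eta$.

**Interior paths.** Suppose $\hat w\in K_{2\tau}$, so that $\nabla P_{\mathbf y}(\hat w)=0$. Let $g_{\mathbf y}=\sqrt{\det(H_{\mathbf y}+\eta\,\mathrm{Id})}$. For large $n$ and $|h|\le n^{-2/5}$, the Lipschitz bound gives

$$
P_{\mathbf y}(\hat w+h)\ge P_{\mathbf y}(\hat w)\,e^{-\frac n2h^\top(H_{\mathbf y}(\hat w)+\eta\,\mathrm{Id})h},\qquad g_{\mathbf y}(\hat w+h)\ge(1-o(1))\,g_{\mathbf y}(\hat w).
$$

A centered Gaussian with covariance at most $(n\eta)^{-1}\mathrm{Id}$ has mass $1-o(1)$ on these $h$. Hence

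$$
(2\pi/n)^{d/2}P_{\mathbf y}(\hat w)\le(1+o(1))\int_{K_\tau}P_{\mathbf y}(w)g_{\mathbf y}(w)\,dw.
$$

Summed over paths, these integrals total at most $\int_{K_\tau}\mathbb E_w\,g_{\mathbf y}(w)\,dw$, where $\mathbb E_w$ draws the outcomes from $q_w$.

Under $\mathbb E_w$, the matrix $H_{\mathbf y}(w)-\frac1n\sum_tI_{x_t}(w)$ is an average of martingale differences. Its expected squared Frobenius norm is at most $\tau^{-4}/n$. Since $\sqrt{\det}$ is uniformly continuous on bounded sets of positive semidefinite matrices,

$$
\mathbb E_w\,g_{\mathbf y}(w)\le\psi(w)+\gamma_\tau(\eta)+o(1).
$$

Here $\gamma_\tau(\eta)$ depends only on $d,\tau,\eta$ and tends to zero with $\eta$.

**Boundary paths.** Suppose $\hat w\notin K_{2\tau}$. Apply Pinsker's inequality to the measurements $(1\pm\langle e,w\rangle/d)/2$ with $|e|=1$. It shows that $A_{1/n}(\hat w)$ lies within distance $d\sqrt{2/n}$ of $\hat w$. For large $n$, this set is therefore disjoint from $K_{3\tau}$. Lemmas 3 and 4 give

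$$
P_{\mathbf y}(\hat w)\le e\,23^dn^{d/2}\int_{K\setminus K_{3\tau}}P_{\mathbf y}\,d\mu_K.
$$

These paths contribute at most $e\,23^dn^{d/2}\beta(3\tau)$ to $S_n(\mathbf x)$. Combining the two kinds of paths,

$$
(2\pi/n)^{d/2}S_n(\mathbf x)\le J(\mathcal Q)+C_d\big(\gamma_\tau(\eta)+\beta(3\tau)\big)+o(1),
$$

where $C_d$ depends only on $d$. Let $n\to\infty$, then $\eta\to0$, and then $\tau\to0$. By Lemma 5, this proves the uniform upper bound.

**Lower bound.** Fix $\mathcal Q$ and $\eta>0$. By (6), we can choose finitely many disjoint closed cubes $C_j\subset\operatorname{int}K$ and finitely supported distributions $\xi_j$ on $\mathcal X$ such that the matrices $\bar I_j(w)=\sum_x\xi_j(x)I_x(w)$ are nonsingular and

$$
\sum_j\int_{C_j}\sqrt{\det\bar I_j(w)}\,dw\ge J(\mathcal Q)-\eta.
$$

By injectivity, some finite set of contexts identifies $w$. Build a tree that cycles through these contexts for $\lfloor\sqrt n\rfloor$ rounds and estimates $w$ by least squares from the outcome frequencies. It then selects the cube $C_j$ nearest to the estimate. In the remaining rounds it plays contexts from the support of $\xi_j$, with frequencies tending to $\xi_j$.

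Fix $w\in C_j$ and draw the outcomes from $q_w$. The estimate is consistent, so $C_j$ is selected with probability tending to one. Hence, in probability,

$$
\tfrac1n\nabla\log P_{\mathbf y}(w)\to0,\qquad H_{\mathbf y}(w)\to\bar I_j(w).
$$

Consider any sequence of paths along which these limits hold. Concavity of $\log P_{\mathbf y}$ and the Lipschitz bound on $H_{\mathbf y}$ give $\hat w\to w$. The functions $h\mapsto P_{\mathbf y}(\hat w+h/\sqrt n)/P_{\mathbf y}(\hat w)$, with $P_{\mathbf y}$ set to zero outside $K$, then converge locally uniformly to $\exp(-h^\top\bar I_j(w)h/2)$. They are log-concave, so they eventually share an exponentially decaying majorant, and their integrals converge. It follows that

$$
\Big(\frac{2\pi}n\Big)^{d/2}\frac{\max_KP_{\mathbf y}}{\int_KP_{\mathbf y}}\to\sqrt{\det\bar I_j(w)}\quad\text{in probability}.
$$

Finally, $S_n(\mathbf x)=\int_K\mathbb E_w\big[\max_KP_{\mathbf y}\big/\int_KP_{\mathbf y}\big]\,dw$. Fatou's lemma gives $\liminf(2\pi/n)^{d/2}S_n(\mathbf x)\ge J(\mathcal Q)-\eta$. ∎

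## Appendix D: Proofs for Section 3

### D.1 A Volume Inequality for Ellipsoids of Small Rank

When the matrices below are suitable multiples of projections, the next lemma follows from Barthe's inequality [Bar98]. Fisher matrices need not have that form. We adapt the stochastic proof in [Leh13], using rotation invariance to handle unequal eigenvalues.

**Lemma 7.** *Let $L\subset\mathbb R^d$ be an origin-symmetric convex body and let $1\le k\le d$. Let $\Theta_1,\dots,\Theta_m$ be positive semidefinite matrices of rank at most $k$, with $\Theta_i^{1/2}B\subset L$. For every probability vector $\xi$,*

$$
d!\operatorname{vol}(L)\ge\Big(\frac dk\Big)^{d/2}(k!\,\omega_k)^{d/k}\sqrt{\det\sum_i\xi_i\Theta_i}.
$$

*Proof.* We may assume that the determinant is positive. After a linear change of variables, $\sum_i\xi_i\Theta_i=\mathrm{Id}$, and so $\sum_i\xi_i\operatorname{tr}\Theta_i=d$.

We use Borell's formula [Bor00]. If $W$ is a Brownian motion, $g$ is Lipschitz and $u$ is a bounded progressive process, then

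$$
\log\mathbb Ee^{g(W_T)}\ge\mathbb E\Big[g\Big(W_T+\int_0^Tu_t\,dt\Big)-\frac12\int_0^T|u_t|^2dt\Big].\tag{8}
$$

Equality holds for $u_t=\nabla F(t,Y_t)$, where $F(t,y)=\log\mathbb Ee^{g(y+W_{T-t})}$ and $Y$ is the strong solution of $dY_t=dW_t+\nabla F(t,Y_t)\,dt$, $Y_0=0$.

Let $W$ be a Brownian motion in $\mathbb R^d$. Choose a $k$-dimensional subspace $E_i$ containing the range of $\Theta_i$, and let $\Pi_i$ be the orthogonal projection onto it. Let $(Y^i,u^i)$ be the optimal pair in $E_i$ for $g(y)=-|y|$, driven by $\Pi_iW$. Its law is invariant under the orthogonal group of $E_i$, and it does not depend on $i$ up to isometry. Consequently,

$$
\mathbb E\langle u^i_t,\Theta_iu^i_t\rangle=\frac{\operatorname{tr}\Theta_i}k\,\mathbb E|u^1_t|^2,\qquad
\mathbb E|\Theta_i^{1/2}Y^i_T|\le\sqrt{\frac{\operatorname{tr}\Theta_i}k}\ \mathbb E|Y^1_T|.
$$

Set $u=\sum_i\xi_i\Theta_iu^i$ and

$$
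X=W_T+\int_0^Tu_t\,dt=\sum_i\xi_i\Theta_iY_T^i.
$$

The Cauchy–Schwarz inequality gives $|u_t|^2\le\sum_i\xi_i\langle u_t^i,\Theta_iu_t^i\rangle$. The hypothesis gives $\|\Theta_iy\|_L\le|\Theta_i^{1/2}y|$, where $\|\cdot\|_L$ is the norm with unit ball $L$. Therefore

$$
\mathbb E|u_t|^2\le\frac dk\,\mathbb E|u_t^1|^2,\qquad \mathbb E\|X\|_L\le\sqrt{\frac dk}\ \mathbb E|Y_T^1|.
$$

Apply (8) with $g=-\sqrt{d/k}\,\|\cdot\|_L$, and use the optimality of $u^1$:

$$
\log\mathbb Ee^{-\sqrt{d/k}\,\|W_T\|_L}\ge\frac dk\log\mathbb Ee^{-|\Pi_1W_T|}.
$$

Add $\frac d2\log(2\pi T)$ to both sides and let $T\to\infty$. By monotone convergence,

$$
\int_{\mathbb R^d}e^{-\sqrt{d/k}\,\|x\|_L}dx\ge\Big(\int_{\mathbb R^k}e^{-|y|}dy\Big)^{d/k}.
$$

The two integrals equal $(k/d)^{d/2}d!\operatorname{vol}(L)$ and $k!\,\omega_k$, respectively. ∎

### D.2 Proof of Theorem 2

Apply Lemma 7 to $L_w$ and the matrices $I_x(w)$. It gives

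$$
\psi(w)\le(k/d)^{d/2}(k!\,\omega_k)^{-d/k}\,d!\operatorname{vol}(L_w).
$$

Integrating, and using (7) and (3), we obtain

$$
J(\mathcal Q)\le(k/d)^{d/2}J_k^{d/k}.
$$

The upper bound now follows from Lemma 6.

For $d/k$ independent dice, divide the rounds among the dice as evenly as possible. The Shtarkov sum factorizes over the dice, and (3) gives regret at least $\frac dk\Lambda_k(nk/d)-o(1)$. ∎

For Corollary 1, note that an alphabet can be padded with letters of probability zero without changing (1). Thus the bound with $k=d$ applies to every class, and it is attained by one die. The binary statement is the case $k=1$, where $J_1=\pi$.

### D.3 Proof of Theorem 3

For the class $\mathcal F_K$, we have $I_x(w)=s_xs_x^\top$ with

$$
s_x=\frac x{\sqrt{1-\langle w,x\rangle^2}}.
$$

Suppose $|\langle v,s_x\rangle|\le1$ for all $x\in K^\circ$. Equivalently,

$$
\langle v,x\rangle^2+\langle w,x\rangle^2\le1\qquad\text{for all }x\in K^\circ.\tag{9}
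$$

Then the ellipse $w\cos\theta+v\sin\theta$ lies in $K$, so $v\in U_w$ by Lemma 2 with $c=-w$. Conversely, every $v\in U_w$ satisfies (9), because contexts are measurements. Hence $L_w=\operatorname{conv}\{s_x:x\in K^\circ\}$, and in particular $L_0=K^\circ$.

Let $\mathcal E_w$ be the ellipsoid of least volume containing $L_w$. We claim that

$$
\psi(w)=d^{-d/2}\operatorname{vol}(\mathcal E_w)/\omega_d.
$$

To check this, change variables so that $\mathcal E_w=B$. Every mixture of the matrices $s_xs_x^\top$ then has trace at most one, so its determinant is at most $d^{-d}$. By John's theorem, there are contact points $u_i$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^\top=\mathrm{Id}$. Contact points are extreme in $L_w$, so they have the form $s_x$. The weights $c_i/d$ attain the determinant $d^{-d}$, which proves the claim.

By Lemma 6 and (7), the limit $c(K)$ exists and

$$
e^{c(K)}=J_d\int_K\frac{\operatorname{vol}(\mathcal E_w)}{\operatorname{vol}(L_w)}\,\mu_K(dw).\tag{10}
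$$

The ratio in (10) is at least one, with equality exactly when $L_w$ is an ellipsoid.

For the other direction we use the following result [Bar98, LYZ04]. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=\mathrm{Id}$, then $\operatorname{vol}(\operatorname{conv}\{\pm u_i\})\ge2^d/d!$, with equality only when this hull is a regular cross-polytope. So the ratio is at most $d!\,\omega_d/2^d$, with equality exactly when $L_w$ is a linear image of a cross-polytope. Since $J_d\cdot d!\,\omega_d/2^d=\pi^d$, both bounds on $c(K)$ follow.

By (6), the ratio is continuous in $w$, and $\mu_K$ has positive density. Equality in either bound therefore forces equality at $w=0$. As $L_0=K^\circ$, the body $K$ is then an ellipsoid or a parallelotope, respectively.

Conversely, if $K=B$, then

$$
\{s_x:|x|\le1\}=\{s:|s|^2-\langle w,s\rangle^2\le1\}
$$

is an ellipsoid for every interior $w$. If $K=[-1,1]^d$, condition (9) need only be checked at $x=\pm e_i$. Then $U_w$ is a box, and $L_w$ is a linear image of a cross-polytope, for every interior $w$. By linear invariance, all ellipsoids and all parallelotopes attain the respective bounds. ∎
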